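# Exact Bootstrap Confidence Bands for a Smoothed Poisson Intensity, and the Price of Exactness

Claude

*Autonomous unpublished manuscript*

It is shown that the coverage error of bootstrap bands for the mean of a kernel intensity estimator can be reduced to zero. For compactly supported kernels with a Lipschitz derivative, a randomized estimator and a resampling algorithm are constructed under which the estimation error and its $B$ resampled versions are independent and identically distributed, for every Poisson intensity and bandwidth. Coverage is exact at levels that are multiples of $1/(B+1)$. Under the conditions of Cowling, Hall, and Phillips (1996), and with suitable tuning, the band differs from their percentile-$t$ band by a polynomially small fraction of a standard error. Conversely, any estimator whose error can be resampled exactly must carry auxiliary noise of relative variance at least of order $1/m$, where $m$ measures the expected count per bandwidth. The order $m^{-1+\epsilon}$ is attained for infinitely differentiable kernels and fixed $B$. For samples of fixed size, exact resampling is impossible.

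KEY WORDS: Band-limited noise; Coverage error; Exchangeability; Kernel estimation; Lower bound; Thinning.

## 1. INTRODUCTION

Kernel estimators $\hat\lambda$ of a point process intensity were studied by Diggle (1985) and Diggle and Marron (1988). Cowling, Hall, and Phillips (1996), hereafter CHP, supplied bootstrap confidence bands for $E\hat\lambda$ in the Poisson case. For an intensity of size $l$ and a bandwidth $h$, they bounded the error of the bootstrap approximation by $O\{(lh)^{-\eta}\}$ for some $\eta>0$. Their coverage formula (13), although derived from that bound, is asserted for every $\eta>0$. We ask how accurate a resampling method can be in this problem. We find that it can be exact, and we bound from both sides the amount by which the estimator must then be perturbed.

Later theory for kernel bands, such as that of Chernozhukov, Chetverikov, and Kato (2014) and Cattaneo, Masini, and Underwood (2026), also leaves a coverage error. Imai (2026) showed that this error can be substantial and proposed a correction. For maxima of high-dimensional statistics with nondegenerate covariance, Koike (2026) and Das (2026) obtained errors of order $n^{-1}$ and $n^{-2}$, respectively, up to logarithms. Exact resampling methods usually rest on an invariance, such as symmetry of errors (Hartigan 1969) or equality of two intensities under a null hypothesis (Fromont, Laurent, and Reynaud-Bouret 2013). With a rectangular kernel at a single point, one can work directly with the Poisson distribution (Snethlage 1999). Our problem has no such structure, because the error is a skewed process whose law depends on an unknown function.

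Several of our ingredients are old. Calibration by ranks is due to Dwass (1957) and Barnard (1963). Thinning is a standard way of splitting Poisson data (see, e.g., Oliveira, Lei, and Tibshirani 2022), and our two-point weights extend those of Mammen (1993). Distributions whose characteristic functions agree near the origin become identical after convolution with band-limited noise (Feller 1971, sec. XV.2); such noise also appears in quantization theory (Widrow and Kollár 2008). What we believe to be new is the exact reproduction of an unknown error distribution by these means, together with a proof that band-limited noise is unavoidable. The phenomenon has no counterpart in density estimation with a fixed sample size.

Section 2 describes the algorithm. Section 3 states its properties, the lower bound, and a nearly matching upper bound. Section 4 concludes, and the Appendix contains the proofs.

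## 2. METHODOLOGY

### 2.1 Summary

Section 2.2 defines exact resampling and its cost. Section 2.3 gives an explicit algorithm, and Section 2.4 turns it into a band for $E\hat\lambda$. Section 2.5 comments on bias.

### 2.2 Estimate of Intensity and Exact Resampling

Let $\mathcal X=\{X_1,\dots,X_N\}$ be a Poisson process on $\mathcal I=[0,1]$ with integrable intensity $\lambda\ge0$. Throughout, $K$ is a symmetric, compactly supported probability density with a Lipschitz derivative. Put
$$K_x(y)=K\{(x-y)/h\},\qquad \hat\lambda(x)=h^{-1}\sum_jK_x(X_j).$$
Call $x$ *interior* if the support of $K_x$ lies in $\mathcal I$. In statements about rates, $\lambda=l\mu$, where $\mu$ is fixed and bounded away from zero and infinity, and $m=lh$.

A *randomized statistic* is a random element whose conditional law given $\mathcal X$ does not depend on the unknown intensity. An *exact scheme* consists of randomized statistics $\tilde\lambda,Z_1,\dots,Z_B$, each a function on $\mathcal I$, such that
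$$Z_0=\tilde\lambda-E\hat\lambda,\quad Z_1,\ \dots,\ Z_B$$
are exchangeable under every intensity. Its *cost* is
$$\operatorname{cost}(x)=E\{\tilde\lambda(x)-\hat\lambda(x)\}^2/\operatorname{var}\hat\lambda(x).$$
When $E(\tilde\lambda\mid\mathcal X)=\hat\lambda$, as in both of our constructions, this is the relative increase in variance.

To see the difficulty, write $\psi(t)=e^{it}-1-it$. Then
$$E\exp\Big[i\Big\{\sum_j g(X_j)-\int g\lambda\Big\}\Big]=\exp\int\psi(g)\lambda .$$
A sum $\sum w_jg(X_j)$ with independent, identically distributed weights could reproduce this only if the weights had moments $0,1,1,1,\dots$. No distribution has these first four moments, an obstacle noted by both Cattaneo et al. (2026) and Das (2026). We therefore perturb the estimator too. Rare random weights make the two exponents agree when $\sup|g|$ is small, and added noise makes both characteristic functions vanish for all other $g$.

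### 2.3 A Method for Bootstrapping

Choose an integer $B\ge1$ and $\gamma\in(0,1]$. Put $r=B/\gamma$ and $R=B^{1/2}/\gamma$, so that $1\le r\le R^2$.

*Weights.* Let $A$ have mean zero and take as its values the two roots of $a^2=a+r$. Then
$$EA^2=EA^3=r,\qquad EA^4=r+r^2,\qquad |A|\le2R.$$
Fix a real Schwartz function $L$ whose Fourier transform equals 1 on $[-1,1]$. With $L_R(u)=R^{-1}L(u/R)$, define
$$D(u)=EL_R(u-A)-L_R(u)-r\{L_R(u-1)-L_R(u)+L_R'(u)\}$$
and $\bar D(u)=|D(u)|+|D(-u)|$. Introduce the finite nonnegative measures
$$\nu_0=(\text{unit mass at }1)+r^{-1}\bar D(u)\,du,\qquad 
\nu_1=r^{-1}\big[\operatorname{law}(A)+\{\bar D(u)-D(u)\}\,du\big],$$
and put $\rho=\{\nu_0(\mathbb R)+B\nu_1(\mathbb R)+\gamma\}^{-1}$.

*Groups.* Independently for each $j$, assign $X_j$ to exactly one of the following:

- group 0, with weight $w_j\in du$, with probability $\rho\nu_0(du)$;
- group $b$, with weight $w_j\in du$, with probability $\rho\nu_1(du)$, for each $b=1,\dots,B$;
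- a pilot group, with probability $\rho\gamma$.

When $\gamma$ is small, nearly all points enter group 0 with weight 1.

*Noise.* Fix a symmetric Schwartz probability density whose characteristic function vanishes outside $(-1,1)$. For example, square and normalize the Fourier transform of an even smooth bump supported in $(-\frac12,\frac12)$. Let $\zeta_{pk}$, for $p\ge0$ and $k\in\mathbb Z$, be independent with this density.

For a mesh $\delta>0$, put $\Delta_{0k}g=g(k\delta)$. For $p\ge1$, let $\Delta_{pk}g$ be the value of $g$ at the midpoint of $[k2^{1-p}\delta,(k+1)2^{1-p}\delta]$ minus the average of its values at the ends. Define
$$W(g)=R\sum_{p\ge0}(p+1)(p+2)\sum_k\zeta_{pk}\,\Delta_{pk}g. \tag{1}$$
Let $W_0,\dots,W_B$ be independent copies of $W$, independent of everything else, and put
$$S_b(g)=\sum_{X_j\text{ in group }b}w_jg(X_j)+W_b(g).$$
Taking $\delta=h$, the estimator and the resampled errors are
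$$\tilde\lambda(x)=(\rho h)^{-1}S_0(K_x),\qquad Z_b(x)=(\rho h)^{-1}S_b(K_x),\quad 1\le b\le B. \tag{2}$$
Because $\bar D$ is even, $\int u\,\nu_0(du)=1$, and so $E(\tilde\lambda\mid\mathcal X)=\hat\lambda$.

### 2.4 Confidence Bands

Let $\mathcal S\subseteq\mathcal I$ be nonempty, and let $\alpha\in(0,1)$ be such that $\alpha(B+1)$ is an integer. Define
$$\hat\sigma(x)^2=(\rho\gamma h)^{-1}\Big\{1+\sum_{\text{pilot}}K_x(X_j)\Big\},\qquad M_b=\sup_{x\in\mathcal S}|Z_b(x)|/\hat\sigma(x).$$
Let $\hat t$ be the $\alpha(B+1)$th smallest of $M_1,\dots,M_B$. The band is
$$\mathcal B=\{(x,y):x\in\mathcal S,\ |y-\tilde\lambda(x)|\le\hat t\,\hat\sigma(x)\}. \tag{3}$$

We compare it with the band $\mathcal B_1$ of CHP, whose boundaries are $\hat\lambda\pm t_1\hat\lambda^{1/2}$, truncated below at zero. Here $t_1$ is the conditional $\alpha$ quantile of $\sup_{\mathcal S}|\hat\lambda^*-\hat\lambda|/\hat\lambda^{*1/2}$ given $\mathcal X$. The estimate $\hat\lambda^*$ is computed from draws with replacement from $\mathcal X$. The number of draws is Poisson in their method 2 and equals $N$ in their method 3.

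### 2.5 Bias

Like $\mathcal B_1$, the band $\mathcal B$ is a band for $E\hat\lambda$. If $\mathcal S$ consists of interior points and a bound $|\lambda''|\le\Lambda$ is known, then adding $\frac12h^2\Lambda\int y^2K(y)\,dy$ to the half-width gives a band that covers $\lambda$ whenever $\mathcal B$ covers $E\hat\lambda$.

## 3. THEORY

Probabilities refer jointly to the data and the randomization. Our first result needs no smoothness or positivity of $\lambda$.

**Theorem 3.1.** *For every integrable $\lambda\ge0$, and every $h>0$, $B\ge1$, and $\gamma\in(0,1]$, the processes $Z_0=\tilde\lambda-E\hat\lambda,Z_1,\dots,Z_B$ given by (2) are independent and identically distributed. For $\mathcal S$ and $\alpha$ as in Section 2.4,*
$$P\{(x,E\hat\lambda(x))\in\mathcal B,\ \text{all }x\in\mathcal S\}=\alpha. \tag{4}$$

Property (4) alone could be achieved by reporting the whole plane with probability $\alpha$. Our next result shows that $\mathcal B$ is asymptotically the ordinary percentile-$t$ band. It uses the hypotheses of theorem 4.1 of CHP:

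**(C)** $K''$ exists and is Lipschitz; $\mu$ has a bounded, Hölder continuous derivative; and $l^{-(1/4)+\xi}\le h\le l^{-\xi}$ for some $\xi>0$.

**Theorem 3.2.** *Assume (C). Fix a rational $\alpha\in(0,1)$ and $\mathcal S=(\varepsilon,1-\varepsilon)$, where $0<\varepsilon<\frac12$. Choose $B$ with $\alpha(B+1)$ an integer and $l^\xi\le B\le m^{1/2}$, and take $\gamma=(B/m)^{1/3}$. Then, for some $\eta>0$, the boundaries of $\mathcal B$ differ from those of $\mathcal B_1$, under method 2 or 3, by*
$$O_p\{(l/h)^{1/2}\,l^{-\eta}\}$$
*uniformly on $\mathcal S$ as $l\to\infty$. Moreover, $\operatorname{cost}(x)=O(\gamma)$ uniformly on $\mathcal S$.*

The standard error of $\hat\lambda$ is of size $(l/h)^{1/2}$, so the difference is a polynomially small fraction of one standard error. A poor choice of $\gamma$ affects the precision of the band but not its coverage.

We now show that the noise cannot be omitted, nor replaced by bounded or Gaussian noise. This is so even if only one resample is wanted, at one point, and $\lambda$ is almost known.

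**Theorem 3.3.** *Fix $h$ and an interior point $x$.*

*(a) Let $\mathcal L$ be a nonempty open subset of $C^\infty(\mathcal I)$ consisting of positive functions. Let $\tilde\lambda(x)$ and $Z$ be real randomized statistics such that $Z$ has the law of $\tilde\lambda(x)-E\hat\lambda(x)$ under every $\lambda\in\mathcal L$. Then, almost surely under each $\lambda\in\mathcal L$,*
$$E\{e^{it\tilde\lambda(x)}\mid\mathcal X\}=0\quad\text{for all }|t|\ge2h/\sup K. \tag{5}$$
*Consequently $E\{e^{s|\tilde\lambda(x)|}\mid\mathcal X\}=\infty$ for every $s>0$, and*
$$E[\{\tilde\lambda(x)-\hat\lambda(x)\}^2\mid\mathcal X]\ge\{\pi\sup K/(2h)\}^2. \tag{6}$$

*(b) Suppose instead that $\mathcal X$ is a random sample of fixed size $N\ge1$, whose density ranges over a nonempty relatively open set of positive densities in $C^\infty(\mathcal I)$. Then no such pair $\tilde\lambda(x),Z$ exists.*

Since $\operatorname{var}\hat\lambda(x)\le h^{-1}l\sup\mu\int K^2$, every exact scheme satisfies, for smooth $\mu$ and interior $x$,
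$$\operatorname{cost}(x)\ge\frac{\pi^2(\sup K)^2}{4\sup\mu\int K^2}\cdot\frac1m . \tag{7}$$
A second construction shows that the exponent of $m$ in (7) cannot be improved.

**Theorem 3.4.** *Let $\beta\ge2$ be an integer such that $K^{(\beta-1)}$ is Lipschitz. Fix $B$ and $\epsilon>0$. For all sufficiently large $m=lh$ there is a scheme, tuned using $l$ and $h$ but exact under every intensity, with $E(\tilde\lambda\mid\mathcal X)=\hat\lambda$ and*
$$\operatorname{cost}(x)=O\big(m^{-\beta/(\beta+1)+\epsilon}\big)$$
*uniformly over interior $x$. The band (3) formed from this scheme with $\hat\sigma\equiv1$ satisfies (4).*

Thus, for fixed $B$ and infinitely differentiable $K$ and $\mu$, the smallest cost of an exact scheme is $m^{-1+o(1)}$.

## 4. CONCLUSIONS

Once randomization is allowed, the coverage error in the problem of CHP can be removed altogether, with an asymptotically negligible change to the band. The limit lies in how little the estimator can be perturbed. By (6), exact resampling requires noise at least comparable to the contribution of one event at the center of the kernel.

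Some questions remain. For kernels of finite smoothness there is a gap between (7) and Theorem 3.4. The lower bound concerns exact resampling, and does not cover every conceivable band with exact coverage. Finally, we have not optimized constants or studied numerical performance, and at small counts the band may be wide.

## APPENDIX: PROOFS

We write $C$ and $c$ for positive constants that may change from line to line. The Fourier transform of $f$ is $\int e^{it'u}f(u)\,du$.

### A.1 Proof of Theorem 3.1

*Convergence of (1).* Call $[k\delta,(k+1)\delta)$ cell $k$. Let $\mathcal G$ be the linear space of continuous, compactly supported functions on $\mathbb R$ that have a Lipschitz derivative on each cell. Let $\|g\|_k$ be $|g(k\delta)|$ plus $\delta^2$ times the Lipschitz constant of $g'$ on cell $k$.

For $p\ge1$, cell $k$ contains $2^{p-1}$ of the intervals at level $p$, and on each of them $|\Delta_{pk'}g|\le4^{-p}\|g\|_k$. Hence (1) is dominated term by term by
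$$R\sum_kV_k\|g\|_k,\qquad V_k=2|\zeta_{0k}|+\sum_{p\ge1}(p+1)(p+2)4^{-p}\sum_{k'\text{ in cell }k}|\zeta_{pk'}|. \tag{A.1}$$
The $V_k$ are identically distributed, and Minkowski's inequality shows that all their moments are finite. So $W$ is almost surely a linear functional on $\mathcal G$. When $\delta=h$, the numbers $\|K_x\|_k$ are uniformly bounded, and for each $x$ at most $C$ of them are nonzero. The series for $W(K_x)$ therefore converges uniformly on $\mathcal I$ and is continuous in $x$.

*Equality of laws.* We prove that, for any $\delta$,
$$S_0(g)-\rho\int g\lambda,\quad S_1(g),\ \dots,\ S_B(g)\qquad(g\in\mathcal G) \tag{A.2}$$
are independent and identically distributed processes. By the marking theorem for Poisson processes, they are independent of one another and of the pilot group. By linearity in $g$, it suffices to compare their characteristic functions at 1 for each $g$.

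For $|t|\le1/R$ the Fourier transform of $D$ equals $Ee^{itA}-1-r\psi(t)$. In particular, $\int D=0$. Put
$$\psi_0(t)=\int(e^{itu}-1)\,\nu_0(du)-it,\qquad\psi_1(t)=\int(e^{itu}-1)\,\nu_1(du).$$
Then, for $|t|\le1/R$,
$$\psi_0(t)-\psi_1(t)=\psi(t)-r^{-1}(Ee^{itA}-1)+r^{-1}\int e^{itu}D(u)\,du=0. \tag{A.3}$$
The quantities to be compared are
$$Ee^{iW(g)}\exp\Big\{\rho\int\psi_0(g)\lambda\Big\}\qquad\text{and}\qquad Ee^{iW(g)}\exp\Big\{\rho\int\psi_1(g)\lambda\Big\}.$$
If $Ee^{iW(g)}=0$, they agree. Otherwise no term of (1) has a vanishing characteristic function at 1, so
$$|\Delta_{pk}g|\le\{R(p+1)(p+2)\}^{-1}\quad\text{for all }p,k.$$
By induction on $p$, at all multiples of $2^{-p}\delta$ we have
$$|g|\le R^{-1}\sum_{p'=0}^p\{(p'+1)(p'+2)\}^{-1}\le R^{-1}.$$
By continuity $\sup|g|\le1/R$, and (A.3) applies. This proves the claim about (A.2). Taking $g=K_x$ gives the first assertion of the theorem.

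*Coverage.* Given the pilot group, $M_0,\dots,M_B$ are independent and identically distributed. The event in (4) is $\{M_0\le\hat t\}$. It has probability $\alpha$ if there are no ties, so it remains to show that the conditional law of $M_0$ has no atoms.

By continuity we may take $\mathcal S$ closed. For each $x$ some $\Delta_{pk}K_x$ is nonzero. By compactness, a finite set of pairs $(p,k)$ serves for all $x\in\mathcal S$. Let $\zeta$ be the vector of the corresponding variables in $W_0$, and condition on everything else. Then
$$M_0=\max_{x\in\mathcal S}|a_0(x)+a_1(x)'\zeta|,$$
where $a_0$ and $a_1$ are continuous and $a_1$ never vanishes. This function of $\zeta$ is convex. It has no local maximum, as is seen by moving along $\pm a_1(x)$ for a maximizing $x$. Each level set $\{M_0=t\}$ therefore lies in the boundary of the convex set $\{M_0\le t\}$ and has Lebesgue measure zero. Since $\zeta$ has a density, there are no atoms. ∎

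### A.2 Proof of Theorem 3.2

*Size of the weights.* We have $D(u)=Eg(A)-g(0)-r\{g(1)-g(0)-g'(0)\}$ with $g(y)=L_R(u-y)$. This expression vanishes when $g$ is a cubic polynomial. Taylor's theorem gives
$$|D(u)|\le\tfrac1{24}(r^2+2r)\sup_{|y|\le2R}|L_R^{(4)}(u-y)|.$$
Since $r=\gamma R^2$, it follows that for $q\ge0$,
$$r^{-1}\int|u|^q\bar D(u)\,du\le C_q\,rR^{q-4}=C_q\,\gamma R^{q-2}.$$
In particular $\int\bar D\le C\gamma^2$, and so $1\le\rho^{-1}\le1+C\gamma$.

Let $e_j$ denote either $\rho^{-1}w_j1(X_j\text{ in group }0)-1$, which has mean zero, or $1(X_j\text{ in the pilot group})$. In both cases $E|e_j|^q\le C_q\gamma R^{q-2}$ for $q\ge2$. Our choice of $\gamma$ makes $m\gamma=R^2$, so
$$mE|e_j|^q\le C_qR^q\qquad(q\ge2). \tag{A.4}$$
With the first choice of $e_j$,
$$h\{\tilde\lambda(x)-\hat\lambda(x)\}=\sum_je_jK_x(X_j)+\rho^{-1}W_0(K_x).$$
By (A.1) and (A.4) this has mean square $O(R^2)=O(m\gamma)$. Because $h^2\operatorname{var}\hat\lambda(x)\ge cm$, the bound on the cost follows.

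*Uniform bounds.* The process $H(y)=\sum_{X_j\le y}e_j-Ee_1\int_0^y\lambda$ is a martingale. By (A.4), its increment over an interval of length $Ch$ has $q$th cumulant $O(R^q)$ for each $q\ge2$, and hence $q$th moment $O(R^q)$. For even $q$, Doob's inequality gives the same moment bound for the oscillation of $H$ on that interval.

Integration by parts bounds $|\int K_x\,dH|$ by $\int|K'|$ times the oscillation of $H$ on the support of $K_x$. Each such support lies in one of $O(1/h)$ fixed intervals of length $Ch$. Using (A.1) for the noise, we obtain
$$E\sup_x\Big|\int K_x\,dH\Big|^q+E\sup_x|W_0(K_x)|^q\le C_qh^{-1}R^q.$$
Both suprema are therefore $O_p(Rl^\epsilon)$ for every $\epsilon>0$.

From now on $\eta>0$ may decrease from line to line. We have $\gamma\le m^{-1/6}$, $R\ge m^{1/3}$, and $E\hat\lambda=\lambda\{1+O(h)\}$ on $\mathcal S$. Thus, uniformly on $\mathcal S$,
$$(h/l)^{1/2}|\tilde\lambda-\hat\lambda|=O_p(\gamma^{1/2}l^\epsilon)=O_p(l^{-\eta}),\qquad
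|\hat\sigma^2/\lambda-1|=O_p(h+l^\epsilon/R)=O_p(l^{-\eta}). \tag{A.5}$$

*Critical values.* Theorem 4.1 of CHP states that under (C), for methods 2 and 3,
$$(h/l)^{1/2}(\hat\lambda-E\hat\lambda)=\mu^{1/2}U+\text{remainder},\qquad(h/l)^{1/2}(\hat\lambda^*-\hat\lambda)=\mu^{1/2}U^*+\text{remainder}.$$
The suprema over $\mathcal S$ of the absolute remainders have expectation $O(l^{-\eta})$. Both $U$, and $U^*$ given $\mathcal X$, are centered Gaussian processes with covariance $\int K(y)K\{y+(x_1-x_2)/h\}\,dy$.

Let $G$ be the distribution function of $\sup_{\mathcal S}|U|$, a variable with mean $O\{(\log l)^{1/2}\}$. The Gaussian isoperimetric inequality (Borell 1975) gives $G(u+s\|K\|_2)\ge\Phi[\Phi^{-1}\{G(u)\}+s]$ for $s\ge0$, where $\Phi$ is the standard normal distribution function. Hence, for $\alpha_1<\alpha_2$,
$$0\le G^{-1}(\alpha_2)-G^{-1}(\alpha_1)\le\|K\|_2\{\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1)\}.$$
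So if a distribution function $F$ is within Lévy distance $O(l^{-\eta})$ of $G$, and $\alpha'=\alpha+O(l^{-\eta})$, then
$$F^{-1}(\alpha')=G^{-1}(\alpha)+O(l^{-\eta}). \tag{A.6}$$

By the quoted theorem and Markov's inequality, outside an event of probability $O(l^{-\eta})$ the variable $h^{1/2}\sup|\hat\lambda^*-\hat\lambda|/\hat\lambda^{*1/2}$ is within $O(l^{-\eta})$ of $\sup|U^*|$. That event has conditional probability $O_p(l^{-\eta})$ given $\mathcal X$. Thus (A.6) gives $h^{1/2}t_1=G^{-1}(\alpha)+O_p(l^{-\eta})$.

By Theorem 3.1 the variables $M_b'=h^{1/2}\sup_{\mathcal S}|Z_b|/\lambda^{1/2}$ are independent with a common distribution function $F$. Apply the quoted theorem and the moment bounds above to $Z_0=(\hat\lambda-E\hat\lambda)+(\tilde\lambda-\hat\lambda)$. They show that $F$ is within Lévy distance $O(l^{-\eta})$ of $G$.

The $\alpha(B+1)$th smallest of $M_1',\dots,M_B'$ is distributed as $F^{-1}$ of a uniform order statistic, and that order statistic is $\alpha+O_p(B^{-1/2})$. Each ratio $h^{1/2}M_b/M_b'$ lies between the infimum and supremum of $\lambda^{1/2}/\hat\sigma$. So (A.5) and (A.6) give $h^{1/2}\hat t=G^{-1}(\alpha)+O_p(l^{-\eta})$.

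Since also $\hat\lambda/\lambda=1+O_p(l^{-\eta})$, both half-widths equal $(\lambda/h)^{1/2}\{G^{-1}(\alpha)+O_p(l^{-\eta})\}$ uniformly on $\mathcal S$. The centers are compared in (A.5). With probability tending to 1, the truncation of $\mathcal B_1$ at zero has no effect. ∎

### A.3 Proof of Theorem 3.3

(a) Write $\tilde\theta=h\tilde\lambda(x)$ and $\theta=\int K_x\lambda$. Fix $\lambda\in\mathcal L$ and $|t|>2/\sup K$. Choose a smooth probability density $\varphi$ on $\mathcal I$ such that $a=t\int K_x\varphi$ satisfies $|a|>2$.

A process with intensity $\lambda+z\varphi$ is obtained by adding a Poisson($z$) number of points drawn from $\varphi$. Therefore
$$F_1(z)=e^zE_{\lambda+z\varphi}\,e^{it\tilde\theta}\qquad\text{and}\qquad F_2(z)=e^zE_{\lambda+z\varphi}\,e^{ithZ}$$
have the form $\sum a_nz^n/n!$ with $|a_n|\le1$. They extend to entire functions bounded in modulus by $e^{|z|}$. By hypothesis $F_2(z)=e^{-it\theta-iaz}F_1(z)$ for small $z\ge0$, and hence for all complex $z$. The entire function
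$$F_3(y)=e^{ay/2}F_1(iy)=e^{it\theta}e^{-ay/2}F_2(iy)$$
is of exponential type. For real $y$ its two representations give
$$|F_3(y)|\le\exp\{(1-|a|/2)|y|\}.$$
Its Fourier transform has compact support by the Paley–Wiener theorem, and is real analytic because of this exponential decay. Hence $F_3\equiv0$, and in particular $E_\lambda e^{it\tilde\theta}=0$.

The bounded statistic $f(\mathcal X)=E(e^{it\tilde\theta}\mid\mathcal X)$ thus has mean zero throughout $\mathcal L$. For smooth $u\ge0$ and small real $z$, the intensity $\lambda\{1+z(e^{-u}-1)\}$ belongs to $\mathcal L$. The Poisson likelihood ratio then gives
$$E_\lambda\Big[f(\mathcal X)\prod_j\{1+z(e^{-u(X_j)}-1)\}\Big]=0.$$
The left side is entire in $z$, because the product is at most $(1+|z|)^N$ in modulus. Taking $z=1$ gives $E_\lambda[f(\mathcal X)\exp\{-\sum u(X_j)\}]=0$. Laplace functionals determine finite measures on point configurations, so $f=0$ almost surely.

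Applying this to rational $t$ and using continuity of characteristic functions proves (5). A finite exponential moment would make the conditional characteristic function analytic in a strip, contradicting (5). Finally, a distribution whose characteristic function vanishes outside $[-\tau,\tau]$ has second moment at least $\pi^2/\tau^2$ (Bohman 1960; see also Ehm, Gneiting, and Richards 2004). Applied to the conditional law of $\tilde\lambda(x)-\hat\lambda(x)$, this gives (6).

(b) Perturb a density in the given set by $z\varphi$, where $\varphi$ is smooth, $\int\varphi=0$, and $\int K_x\varphi\ne0$. The characteristic functions of $\tilde\theta$ and $hZ$ at $t$ are now polynomials in $z$. For small $z$, the second equals the first multiplied by a nonzero constant and by $\exp(-itzN\int K_x\varphi)$. For $t\ne0$ this exponential is not a rational function of $z$, so both polynomials vanish. A characteristic function cannot vanish at every $t\ne0$. ∎

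### A.4 Proof of Theorem 3.4

We first treat finitely many linear functionals. We write down a signed resampling distribution that is exact, and then show that it is nonnegative. The first lemma uses the Fourier technique of Edgeworth expansion (Bhattacharya and Ranga Rao 1976).

Fix a dimension $d_1$ and $C_0\ge1$, and put $c_0=1/(4C_0)$. Fix a smooth radial function $\chi:\mathbb R^{d_1}\to[0,1]$ that equals 1 for $|t|\le c_0/4$ and 0 for $|t|\ge c_0/2$. Let $\phi$ be the standard normal density on $\mathbb R^{d_1}$.

**Lemma A.1.** *Let $T$ be a real square matrix with operator norm at most $1/s$. Let $\omega$ be analytic on $\Omega=\{\tau\in\mathbb C^{d_1}:|T\tau|<c_0\}$, with $|\omega(\tau)|\le C_0|T\tau||\tau|^2$, and with $\omega(-\tau)=\overline{\omega(\tau)}$ for real $\tau$. Let $f$ have Fourier transform $\chi(T\tau)\exp\{-|\tau|^2/2+\omega(\tau)\}$. Then $f$ is real, and for each integer $J\ge1$ and all $s\ge s_0$,*
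$$|f(u)|\le C(1+|u|)^{-J},\qquad f(u)\ge\tfrac12\phi(u)-Cs^{-J}(1+|u|)^{-J}.$$
*Here $C$ and $s_0$ depend only on $d_1$, $C_0$, $\chi$, and $J$.*

*Proof.* The symmetry of $\omega$ makes $f$ real. For large $s$ the ball $|\tau|\le s^{1/3}$ lies in $\Omega$, and $|\omega|\le C_0$ there. By Cauchy's inequalities, the homogeneous term of degree $k$ in the Taylor series of $e^\omega$ is at most $e^{C_0}(|\tau|s^{-1/3})^k$ in modulus.

Let $\mathcal P$ be the sum of the terms of degree less than $3J$. Its constant term is 1 and its other coefficients are $O(s^{-1/3})$. Moreover,
$$|e^{\omega(\tau)}-\mathcal P(\tau)|\le Cs^{-J}|\tau|^{3J}e^{|\tau|^2/4}\qquad(\tau\in\Omega). \tag{A.7}$$
For $|\tau|\le s^{1/3}/2$ this follows by summing the series. For larger $|\tau|$ it follows from $|e^\omega|\le e^{|\tau|^2/4}$ and the bound on each term of $\mathcal P$.

For real $\tau$, the transform of $f$ differs from $e^{-|\tau|^2/2}\mathcal P(\tau)$ by
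$$e^{-|\tau|^2/2}\big[\chi(T\tau)(e^\omega-\mathcal P)-\{1-\chi(T\tau)\}\mathcal P\big].$$
All derivatives of this function of order at most $J$ have $L_1$ norm $O(s^{-J})$. For the first term, apply (A.7) and Cauchy's inequalities on complex unit balls centered in the support of $\chi(T\,\cdot)$; these balls lie in $\Omega$ for large $s$. The second term vanishes unless $|\tau|\ge c_0s/4$.

Fourier inversion now gives
$$f(u)=\phi(u)\{1+y(u)\}+O\{s^{-J}(1+|u|)^{-J}\},$$
where $y$ is a real polynomial with $|y(u)|\le Cs^{-1/3}(1+|u|)^{3J}$. The first bound follows at once. The second follows from $1+y\ge\frac12-|2y|^{3J}$. ∎

**Lemma A.2.** *Fix $d$, $B$, and $\epsilon>0$, and let $m\ge m_0(d,B,\epsilon)$. For measurable $v:\mathcal I\to\mathbb R^d$ with $|v|\le1$, put $v_j=v(X_j)$ and $\Sigma=\sum v_jv_j'$. There are randomized statistics $Y_0,\dots,Y_B\in\mathbb R^d$, with a joint conditional density depending only on the nonzero $v_j$, such that $(Y_0-\int v\lambda,Y_1,\dots,Y_B)$ is exchangeable for every $\lambda$, and*
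$$E(Y_0\mid\mathcal X)=\sum v_j,\qquad\operatorname{var}(Y_0\mid\mathcal X)\le5(m^\epsilon I+m^{-1}\Sigma).$$

*Proof.* Put $s=m^{\epsilon/2}$ and $d_1=d(B+1)$. For $\kappa>1$ and $z=(z_0,\dots,z_B)\in\mathbb C^{B+1}$, define
$$\Psi_\kappa(z)=1+iz_0+\kappa\sum_{b=0}^B\psi(z_b),\qquad Q(z)=(\kappa-1)z_0^2+\kappa\sum_{b=1}^Bz_b^2.$$
Let $Q^+$ be $Q$ with each $z_b$ replaced by $|z_b|$, so that $Q^+\le\kappa|z|^2$. For $\kappa^{1/2}|z|\le\frac12$,
$$e^{-iz_0}\Psi_\kappa(z)-1=e^{-iz_0}\Big\{(\kappa-1)\psi(z_0)+\kappa\sum_{b\ge1}\psi(z_b)\Big\}=-\tfrac12Q+O(|z|Q^+),$$
and this quantity has modulus less than $\frac12$. Hence, for an absolute constant $C_0\ge1$,
$$\big|\log\{e^{-iz_0}\Psi_\kappa(z)\}+\tfrac12Q\big|\le C_0\,\kappa^{1/2}|z|\,Q^+. \tag{A.8}$$
Use this $C_0$ to define $\chi$. For $t=(t_0,\dots,t_B)\in\mathbb R^{d_1}$, put
$$\Theta_\kappa(t)=\chi(\kappa^{1/2}t)\,e^{-\kappa s^2|t|^2/2}\prod_j\Psi_\kappa(t_0'v_j,\dots,t_B'v_j).$$
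Let $\Pi$ be the probability measure with mass $1-m^{-1}$ at $1+m^{-1}$ and density $8m^{-1}\kappa^{-3}$ on $[2,\infty)$. Its mean $\bar\kappa$ is at most $1+4/m$. We claim that, for every configuration $\mathcal X$, the function $\int\Theta_\kappa\,\Pi(d\kappa)$ is the Fourier transform of a probability density.

*Reduction to Lemma A.1.* Let $\Gamma_\kappa$ be block diagonal, with first block $\kappa s^2I+(\kappa-1)\Sigma$ and $B$ further blocks $\kappa(s^2I+\Sigma)$. Put $\tau=\Gamma_\kappa^{1/2}t$ and $T=\kappa^{1/2}\Gamma_\kappa^{-1/2}$. Then $\|T\|\le1/s$ and $T\tau=\kappa^{1/2}t$.

For complex $t$, each vector $z=(t_b'v_j)_b$ satisfies $|z|\le|t|$, and the corresponding values of $Q^+$ sum over $j$ to at most $|\tau|^2$. Summing (A.8) therefore shows that $\Theta_\kappa(t)\exp(-it_0'\sum v_j)$ has the form required in Lemma A.1. The constants do not depend on $\kappa$ or $\mathcal X$. As a function of $t$, it is the transform of
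$$f_\kappa(y)=(\det\Gamma_\kappa)^{-1/2}f(\Gamma_\kappa^{-1/2}y),$$
where $f$ obeys the bounds of that lemma.

*Positivity.* Let $\Gamma$ be block diagonal with all blocks equal to $s^2I+\Sigma$. Then $(\kappa-1)\Gamma\le\Gamma_\kappa\le\kappa\Gamma$. Put $a=1+|\Gamma^{-1/2}y|$, and apply the lower bound of Lemma A.1 in
$$(\det\Gamma)^{1/2}\int f_\kappa(y)\,\Pi(d\kappa).$$
If $\kappa\ge2a^2$, then $|\Gamma_\kappa^{-1/2}y|\le1$. So the Gaussian terms contribute at least
$$cm^{-1}\int_{2a^2}^\infty\kappa^{-3-d_1/2}\,d\kappa\ge cm^{-1}a^{-d_1-4}.$$
For all $\kappa$ we have $1+|\Gamma_\kappa^{-1/2}y|\ge\max(1,a\kappa^{-1/2})$. So, when $J>d_1+4$, the error terms subtract at most
$$Cs^{-J}\Big\{m^{d_1/2}a^{-J}+\int_2^\infty\kappa^{-3-d_1/2}\min(1,\kappa^{J/2}a^{-J})\,d\kappa\Big\}\le Cs^{-J}m^{d_1/2}a^{-d_1-4}.$$
Choose $J$ so that also $J\epsilon/2>1+d_1/2$. The mixture is then positive for all $y$ and all $\mathcal X$, once $m\ge m_0$.

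*Moments.* Since $\omega(\tau)=O(|\tau|^3)$ and $\chi=1$ near zero, each $f_\kappa$ has integral 1, mean zero, and covariance $\Gamma_\kappa$. The upper bound of Lemma A.1, together with $\bar\kappa<\infty$, justifies integrating these identities and the Fourier transforms against $\Pi$. This proves the claim.

Draw $(Y_0,\dots,Y_B)$ from the density whose transform is $\int\Theta_\kappa\,\Pi(d\kappa)$. Given $\mathcal X$, the vector $Y_0$ has mean $\sum v_j$ and covariance $\bar\kappa s^2I+(\bar\kappa-1)\Sigma$, as required.

*Exchangeability.* We have $|\Theta_\kappa(t)|\le e^{-|\tau|^2/4}\le1$, so Fubini's theorem applies. Use the Poisson identity $E\prod_jg(X_j)=\exp\int(g-1)\lambda$. The unconditional characteristic function of $(Y_0-\int v\lambda,Y_1,\dots,Y_B)$ is then
$$\int\chi(\kappa^{1/2}t)\exp\Big[\kappa\sum_{b=0}^B\Big\{\int\psi(t_b'v)\lambda-\tfrac12s^2|t_b|^2\Big\}\Big]\,\Pi(d\kappa),$$
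which is symmetric in $t_0,\dots,t_B$. ∎

*Construction of the scheme.* Put $n=\lceil m^{1/(\beta+1)}\rceil$, $\delta=h/n$, and $q=n^{-\beta}$. On each cell, let $\bar K_x$ be the polynomial of degree less than $\beta$ that interpolates $K_x$ at $\beta$ equally spaced nodes, including the ends. Then $g_x=K_x-\bar K_x$ belongs to $\mathcal G$ and vanishes outside $O(n)$ cells. Because interpolation reproduces the Taylor polynomial of degree $\beta-1$,
$$\sup|g_x|+\sup_k\|g_x\|_k\le Cn^{-\beta}.$$

Write $\bar K_x=\sum_kc_k(x)'v^{(k)}$. Here $v^{(k)}$ is the vector of Lagrange basis polynomials on cell $k$, set to zero elsewhere and scaled so that $|v^{(k)}|\le1$. The vector $c_k(x)$ is a fixed multiple of the values of $K_x$ at the nodes. It is bounded and continuous, and for each $x$ it vanishes for all but $O(n)$ values of $k$. Only finitely many cells are needed as $x$ ranges over $\mathcal I$.

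Thin $\mathcal X$ into independent processes $\mathcal X'$ and $\mathcal X''$ with intensities $(1-q)\lambda$ and $q\lambda$. Apply Lemma A.2 to $\mathcal X'$ and each $v^{(k)}$, with independent randomizations, obtaining vectors $Y_{kb}$. Apply Section 2.3 to $\mathcal X''$, with mesh $\delta$ and $\gamma=1$, obtaining $S_b$. Let
$$h^{-1}\Big\{(1-q)^{-1}\sum_kc_k(x)'Y_{kb}+(\rho q)^{-1}S_b(g_x)\Big\}$$
define $\tilde\lambda(x)$ when $b=0$, and $Z_b(x)$ when $b\ge1$. Then $E(\tilde\lambda\mid\mathcal X)=\hat\lambda$. The cells are disjoint, so Lemma A.2 and (A.2) show that $(Z_0,\dots,Z_B)$ is a sum of independent exchangeable vectors of processes. The scheme is therefore exact.

*Cost.* The difference $h\{\tilde\lambda(x)-\hat\lambda(x)\}$ is a sum of four terms, with the following mean squares:

- $O(mq)$, from thinning the sum of $\bar K_x$;
- $O(nm^\epsilon+1)$, from the conditionally independent randomizations of Lemma A.2;
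- $O(mn^{-2\beta}/q)$, from thinning and weighting the sum of $g_x$;
- $O(n^{1-2\beta}/q^2)$, from $W_0(g_x)$, whose contributions from different cells are independent and centered.

Each is $O(nm^\epsilon)$, because $q=n^{-\beta}$ and $m\le n^{\beta+1}$. Dividing by $h^2\operatorname{var}\hat\lambda(x)\ge cm$ gives the stated cost.

*Coverage.* For large $n$ the vector $(c_k(x))_k$ is nonzero for every $x$. Given the thinned data, the $S_b$, and all $Y_{kb}$ with $b\ge1$, the vector $(Y_{k0})_k$ has a density. The convexity argument of Section A.1 gives $P(M_0=M_b)=0$ for $b\ge1$. By exchangeability there are no ties and the rank of $M_0$ is uniform, which proves (4). ∎
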